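# A Fourth-Root Damping Law, and Chaos Below It, for a Class of PD Controlled Bipedal Walking Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolathaya showed that PD tracking can keep an underactuated biped near an exponentially stable orbit of its hybrid zero dynamics, using a derivative gain $k_d$ of order $\sqrt{k_p}$. We determine how far this damping can be reduced for a class of bipeds with one degree of underactuation and no torque limits. We assume that the decoupling matrix has distinct positive eigenvalues, and that foot-strike transfers velocity errors to the unactuated momentum. Let both gains tend to infinity along a sequence with $k_d=O(\sqrt{k_p})$. The orbit is then locally ultimately bounded, with a bound that tends to zero. We prove that 1) every hybrid invariant $C^2$ desired trajectory near the nominal one, with the same end conditions, eventually gives an exponentially stable gait if and only if $\liminf k_d/k_p^{1/4}>0$, and 2) when this fails, the rescaled step-to-step maps of a generic such trajectory approximate every $C^1$ map of an interval into its interior, along subsequences of the gains. In particular, the gait can be chaotic inside its ultimate bound. We check the two structural assumptions for the 2-link walker.

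## 1 Introduction

Many walking robots follow a gait, planned offline, with a PD loop at each joint [13]. For fully actuated robots, the tracking guarantees of such loops are classical [17]. A biped is harder, because its stance ankle may be passive and each step ends in an impact.

The standard way to plan such gaits is through hybrid zero dynamics (HZD) [16]. One prescribes the actuated joints as functions of a phase variable, so that the remaining dynamics have an exponentially stable periodic orbit. Fast feedback linearization [12] and control Lyapunov functions [1] make this orbit stable in the full model. Both need a model of the robot.

Kolathaya [8] obtained a model-free counterpart. If the desired trajectory varies slowly with the unactuated coordinates, PD control makes the orbit locally exponentially ultimately bounded (LEUB). Related tracking bounds appear in [9]. The proof in [8] takes $k_d=k\sqrt{k_p}$ with $k$ large, and that paper recommends damping of at least this order. This leaves two questions. How much of the damping is needed? And what can the robot do inside the ultimate bound?

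We answer both for robots with one degree of underactuation that satisfy Assumptions 1–3 below. A large constant $k_d$ is enough for boundedness. For convergence to a periodic gait, the critical order over $C^2$ desired trajectories is $k_p^{1/4}$. Below that order, the step-to-step dynamics can approximate any map of an interval. See Table 1.

| Damping | Desired trajectory $q_d$ | Conclusion |
|---|---|---|
| $k_d=k\sqrt{k_p}$ | small slope | LEUB [8] |
| $k_d\ge K$ | $C^2$ | LEUB (Lemma 2) |
| $k_d\ge Kk_p^{1/4}$ | $C^2$ | exponentially stable gait (Theorem 1) |
| $1\ll k_d\ll k_p^{1/4}$ | generic $C^2$ | LEUB, and chaotic along a subsequence (Theorem 3) |
| $k_d\ge K(q_d)$ | $q_d''$ Lipschitz | exponentially stable gait (Theorem 1) |

*Table 1. Local results for large gains. The last four rows use Assumptions 1–3 and $k_d=O(\sqrt{k_p})$.*

The exponent has a simple origin. The PD loop has a resonance at a frequency of order $\sqrt{k_p}$, with width of order $k_d$. A resonant ripple of size $\nu$ in $q_d''$ causes a velocity error of order $\nu/k_d$, and foot-strike turns this error into a change of walking speed. The ripple is a function of the phase, so the walking speed sets its frequency. A relative change of $k_d/\sqrt{k_p}$ in speed detunes it. The gain around this loop is thus of order $\nu\sqrt{k_p}/k_d^2$.

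Several ingredients come from earlier work. The interaction of a resonance with the speed of its source is known as the Sommerfeld effect [10]. The closest mathematical result that we know is the threshold of Ghisi and Gobbino [4] between damping and Hölder regularity in linear wave equations. There, parametric resonance makes solutions grow, whereas here the errors stay small and convergence is lost. We use a Lyapunov function with a cross term as in [7, 8], smoothing at the scale of one wavelength as in [2], first order averaging [14], and the Baire category scheme of [5]. The idea of approximating arbitrary dynamics by rescaled return maps appears in [15]. Chaos in passive walkers is well known from simulations [3, 6]. In our setting the HZD stay uniformly contracting, and the chaos comes from the tracking loop.

**Organization.** Section 2 describes the model. Section 3 introduces the control law and the assumptions. Section 4 states the results, and Section 5 proves them. Section 6 treats two walkers.

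## 2 Robot walking model and control

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for an identity matrix. Smooth means $C^\infty$. The multipliers of a fixed point of an iterate $\mathcal P^p$ are the eigenvalues of $D\mathcal P^p$ there.

### 2.1 Robot model

The configuration is $q=(\theta,q^a)$, where $\theta\in\mathbb R$ is unactuated and $q^a\in\mathbb R^m$ is actuated. The swing dynamics are

$$D(q)\ddot q+C(q,\dot q)\dot q+G(q)=Bu,\qquad B=\begin{bmatrix}0\\ \mathbf 1\end{bmatrix},$$

with smooth coefficients and $D$ symmetric positive definite. The first row of $D$ is $[D_{11},D_{12}]$.

Let $h(q)$ be the smooth height of the swing foot. The guard $\mathcal S$ is a relatively open part of $\{h=0,\ \dot h<0\}$. This allows the usual omission of mid-step scuffing for walkers without knees. On $\mathcal S$ the state jumps by a smooth map $\mathrm R$. As in the rigid impact model, the new configuration depends only on the old configuration. As in [8], torques and contact forces are not limited.

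### 2.2 Hybrid zero dynamics

Let $I$ be a compact interval. For a desired trajectory $q_d\in C^2(I,\mathbb R^m)$, put

$$e=q^a-q_d(\theta),\qquad v=\dot e,\qquad z=D_{11}\dot\theta+D_{12}\dot q^a .$$

Where $D_{11}+D_{12}q_d'\ne0$, the variables $(\theta,e,v,z)$ are coordinates, and

$$\dot\theta=\Omega:=\frac{z-D_{12}v}{D_{11}+D_{12}q_d'},\qquad \dot e=v,\qquad \dot v=H+Mu,\qquad \dot z=\psi, \tag{1}$$

with

$$H=f-q_d''\,\Omega^2,\qquad M=[-q_d',\ \mathbf 1]\,D^{-1}B.$$

Here $\Omega,f,\psi$ are smooth functions of $(\theta,q^a,q_d',v,z)$. The decoupling matrix $M$ is a smooth function of $(\theta,q^a,q_d')$ alone.

Put $\Psi=\psi/\Omega$. The zero dynamics on $\mathcal Z=\{e=v=0\}$ are $dz/d\theta=\Psi(\theta,0,0,z)$. If $\mathrm R(\mathcal S\cap\mathcal Z)\subset\mathcal Z$, they have a scalar return map $\mathcal P_0$ on $\mathcal S\cap\mathcal Z$.

## 3 PD tracking with underactuation

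We use the control law of [8], which for these outputs is

$$u=-k_pe-k_d\dot e .$$

### 3.1 Assumptions

We fix a nominal trajectory $q_d^0\in C^2$ with the following properties.

**Assumption 1.** *The HZD have a one-step periodic orbit $\mathcal O$, on which $\theta$ runs from $\theta_0$ to $\theta_1$ in the interior of $I$. On its closure, $\dot\theta>0$ and $D_{11}+D_{12}q_d'\neq0$. This closure meets the closure of $\mathcal S$ only at its final point, which lies in $\mathcal S$. Near that point, $\mathrm R(\mathcal S\cap\mathcal Z)\subset\mathcal Z$. The multiplier $\lambda$ of $\mathcal P_0$ satisfies $|\lambda|<1$.*

Write the orbit as $z=\bar z(\theta)$, and put $z^*=\bar z(\theta_1)$. We use $(e,v,z)$ as coordinates on the guard, and mark post-impact values by $+$. With derivatives of $z^+$ taken at $(0,0,z^*)$, let

$$J=\exp\int_{\theta_0}^{\theta_1}\partial_z\Psi(\theta,0,0,\bar z(\theta))\,d\theta,\qquad b^T=J\,\partial_vz^+ .$$

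Note that $\lambda=J\,\partial_zz^+$.

**Assumption 2.** *On the closure of $\mathcal O$, the matrix $M$ has $m$ distinct positive eigenvalues.*

**Assumption 3.** *The vector $b$ is not zero.*

Assumption 1 is the usual HZD hypothesis. For Assumption 2, note that $M=(\mathbf 1+q_d'D_{12}/D_{11})D_s^{-1}$, where $D_s$ is the Schur complement of $D_{11}$. So it holds if $D_s$ has distinct eigenvalues along the gait and $q_d'$ is small relative to their gaps. Assumption 3 is used only for the lower bound.

### 3.2 Desired trajectories

Let $\mathcal N$ be the set of $q_d\in C^2(I,\mathbb R^m)$ that have the same values and slopes as $q_d^0$ at $\theta_0,\theta_1$, and satisfy $\|q_d-q_d^0\|_{C^2}<\delta_0$. Each $q_d$ has its own coordinates and its own $\mathcal O,\bar z,z^*,\lambda,b$.

**Proposition 1.** *After shrinking $I$, there are $\delta_0,r_0,C>0$ and $\lambda_0\in(0,1)$ such that every $q_d\in\mathcal N$ satisfies Assumptions 1–3, and $|\mathcal P_0'(z)|\le\lambda_0$ for $|z-z^*|\le r_0$. The point $z^*$ is a Lipschitz function of $q_d$ in the $C^1$ norm. In the tube*

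$$\theta\in I,\qquad |e|+|v|+|z-\bar z(\theta)|\le r_0,$$

*the following hold uniformly over $\mathcal N$.*

*(a) $\Omega$, the eigenvalues of $M$ and their gaps are bounded below by a positive constant. The functions $\Omega,H,M,\Psi$ and their first two derivatives in $(e,v,z)$ are continuous and bounded.*

*(b) The guard is a graph $\theta=\Theta(e)$, with $\Theta(0)=\theta_1$ and $|D\Theta|\le C$. Along solutions, $\theta-\Theta(e)$ has $\theta$-derivative at least $1/2$.*

*(c) The impact map has bounded first derivatives, and $\partial_vz^+,\partial_zz^+$ are Lipschitz. The values $\theta^+,e^+$ depend only on $e$. If $e=v=0$, then $(\theta^+,e^+,v^+)=(\theta_0,0,0)$.*

The proof is in Appendix A.

For $2\le s<3$, let $\mathcal N^s$ consist of the members of $\mathcal N$ that are limits of smooth functions in the Hölder norm $C^s$. We give it the $C^s$ topology. Thus $\mathcal N^2=\mathcal N$.

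### 3.3 Poincaré maps

Fix any $k\ge1$. **Throughout, we assume $k_d\le k\sqrt{k_p}$.** Put

$$\epsilon=\sqrt{k_p},\qquad \kappa=k_d,\qquad \rho=\kappa/\epsilon,\qquad w=(\epsilon e,v).$$

With $\theta$ as the independent variable, the closed loop is

$$w'=\Omega^{-1}\big(\mathcal Aw+(0,H)\big),\qquad z'=\Psi,\qquad \mathcal A=\begin{bmatrix}0&\epsilon\mathbf 1\\-\epsilon M&-\kappa M\end{bmatrix}. \tag{2}$$

On the guard we use

$$x=(w,z-z^*),\qquad \|x\|=W|w|+|z-z^*|,\qquad \mathcal B=\{\|x\|\le r\}.$$

The constants $W\ge1$ and $r>0$ are fixed in Lemma 2 and do not depend on the gains. Let $\mathcal P$ be the closed loop Poincaré map.

**Definition 1.** *The orbit $\mathcal O$ is LEUB with bound $d_*$ if $\mathcal P(\mathcal B)\subset\mathcal B$ and $\|\mathcal P^i(x)\|\le\lambda_0^i\|x\|+d_*$ for all $x\in\mathcal B$ and $i\ge0$. The gains **stabilize** $q_d$ if $\mathcal P$ has a fixed point in $\mathcal B$ that attracts all of $\mathcal B$ and has all multipliers inside the unit circle.*

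The next definition describes two kinds of behavior inside the bound.

**Definition 2.** *Let $F:[-1,1]\to(-1,1)$ be $C^1$, let $\delta>0$, and let $N\ge1$.*

- *Property $\mathrm E(F,\delta)$, emulation: in some $C^1$ chart $(\zeta,y)$ of the guard, the box $Q=[-1,1]\times[-1,1]^{2m}$ lies in the interior of $\mathcal B$, and $\mathcal P$ maps $Q$ into its interior. Moreover, the $C^1(Q)$ distance from $\mathcal P$ to $(\zeta,y)\mapsto(F(\zeta),0)$ is less than $\delta$.*
- *Property $\mathrm U(N)$, instability: for $1\le p\le N$, every fixed point of $\mathcal P^p$ in $\mathcal B$ has a multiplier of modulus greater than one.*

**Proposition 2.** *For every $N$ there are $F,\delta$ for which $\mathrm E(F,\delta)$ implies that $\mathcal P$ has a topological horseshoe on $N$ symbols, and hence topological entropy at least $\log N$. There are also $F,\delta$ for which it implies $N$ distinct exponentially stable one-step gaits.*

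The proof is in Appendix B.

## 4 Main results

Assumptions 1–3 are in force from now on. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the robot, $\mathcal N$ and $k$. We measure the roughness of $q_d$ at the resonant wavelength by

$$\nu=\sup_{|\theta-\theta'|\le1/\epsilon}|q_d''(\theta)-q_d''(\theta')|,$$

and put

$$d=\frac1\epsilon+\frac\nu\kappa,\qquad \beta=\frac d\rho=\frac1\kappa+\frac{\epsilon\nu}{\kappa^2}.$$

Note that $d\le C/\kappa$, $1/\kappa\le\beta$ and $1/\epsilon\le d\le k\beta$.

**Lemma 1.** *For sufficiently large $\kappa$, along any closed loop solution in the tube, the transition matrix of $\xi'=\Omega^{-1}\mathcal A\xi$ from $\theta'$ to $\theta\ge\theta'$ has norm at most $Ce^{-c\kappa(\theta-\theta')}$.*

**Lemma 2.** *There are $W\ge1$ and $r,K_0,C_0>0$ such that, for $q_d\in\mathcal N$ and $\kappa\ge K_0$, we have $|b|\le\lambda_0W$ and the following. The solution from $x=(w_0,z_0-z^*)\in\mathcal B$ completes a step in the tube, with*

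$$|w(\theta)|\le Ce^{-c\kappa(\theta-\theta^+)}|w_0|+Cd,\qquad |z(\theta)-\bar z(\theta)|\le C(\|x\|+d), \tag{3}$$

$$\|\mathcal P(x)\|\le\lambda_0\|x\|+(1-\lambda_0)C_0d,\qquad 2C_0d<r. \tag{4}$$

*In particular, $\mathcal O$ is LEUB with bound $C_0d\le C/k_d$.*

Thus $d$ controls the size of the errors. The next lemma shows that $\beta$ controls their sensitivity. Define the linear maps

$$\ell(x)=b^Tv+\lambda(z-z^*),\qquad \mathcal Lx=(0,\ell(x)).$$

**Lemma 3.** *There is $\beta_0>0$ such that, in the setting of Lemma 2, if $\beta\le\beta_0$ and $\|x\|\le R\rho$, then*

$$\|D\mathcal P(x)-\mathcal L\|\le C_R(\beta+\|x\|).$$

*If the solution reaches a level $\theta_*\in[\frac{\theta_0+\theta_1}2,\theta_1)$ before foot-strike, the derivative of $x\mapsto(w(\theta_*),z(\theta_*)-\bar z(\theta_*))$ obeys the same bound with the extra term $C_R(\theta_1-\theta_*)$.*

We now construct the ripple. Let $q_d\in\mathcal N$ be smooth. Parametrize its orbit by time, with foot-strike at $t=0$, and continue the swing slightly beyond that time. Bars denote values on this solution, and $\tau(\theta)$ is the inverse of $\bar\theta(t)$.

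Let $\omega_j(t)^2$ be the eigenvalues of $\bar M(t)$, with $\omega_j>0$ and smooth eigenvectors $\phi_j(t)$. By Assumption 3, we can number and scale them so that $b^T\phi_1(0)=1$. Put

$$\omega=\omega_1(0),\qquad \phi=\phi_1(0),\qquad \chi_j(t)=\int_0^t\omega_j .$$

For a smooth complex function $a$ with compact support in $(-L,0)$, define

$$g(\theta)=\frac{\kappa^2}{\epsilon^3\omega^2}\operatorname{Re}\!\Big[a(\kappa\tau(\theta))\,e^{i\epsilon\chi_1(\tau(\theta))}\Big]\phi, \tag{5}$$

$$A(\zeta)=\frac12\int_{-L}^0a(T)\,e^{\omega^2T/2}\,e^{i\omega\zeta T/z^*}dT,\qquad \Gamma(\zeta)=\Big(\frac{\operatorname{Im}A(\zeta)}{\omega}\phi,\ \operatorname{Re}A(\zeta)\,\phi,\ \zeta\Big).$$

Here $z^*\neq0$ by (1) and Assumption 1.

**Lemma 4.** *Fix a smooth $q_d\in\mathcal N$, an envelope $a$, and $R>0$. Suppose that $\kappa$ is sufficiently large, $\epsilon\ge\kappa^2$, and $q_d+g\in\mathcal N$. Let $\mathcal P_g$ be the Poincaré map for $q_d+g$, written in the guard coordinates of $q_d$. Then*

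$$\rho^{-1}\mathcal P_g(\rho\hat x)=\Gamma(\ell(\hat x))+O(1/\kappa)$$

*in $C^1$ on $\{\|\hat x\|\le R\}$. The constants depend on $q_d,a,R$ but not on the gains.*

These lemmas give matching upper and lower bounds.

**Theorem 1.** *There is $K$ such that the gains stabilize $q_d\in\mathcal N$ whenever*

$$K\le k_d\le k\sqrt{k_p}\qquad\text{and}\qquad k_d^2\ge K\nu\sqrt{k_p}.$$

**Theorem 2.** *Let $q_d\in\mathcal N$ be smooth, and choose one property $\mathrm E(F,\delta)$ or $\mathrm U(N)$. There are $C_1,K_1$, depending on these choices, for which the following holds. Whenever $k_d\ge K_1$ and $\sqrt{k_p}\ge K_1k_d^2$, there is a smooth $g$, supported in $(\theta_0,\theta_1)$, with*

$$\|g\|_{C^s}\le C_1\,k_d^2\,k_p^{(s-3)/2}\qquad(0\le s\le3), \tag{6}$$

*such that $q_d+g\in\mathcal N$ and its closed loop has the chosen property.*

**Main theorem.** In the final result, the desired trajectory is fixed and only the gains vary.

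**Theorem 3.** *Let Assumptions 1–3 hold, and let $2\le s<3$. Consider a sequence of gains with $k_d\to\infty$ and $k_d\le k\sqrt{k_p}$. For all but finitely many of them, the orbit of every $q_d\in\mathcal N$ is LEUB with bound $C/k_d$. Put*

$$\gamma_s=\liminf\frac{k_d}{k_p^{(3-s)/4}} .$$

1. *If $\gamma_s>0$, every $q_d\in\mathcal N^s$ is stabilized by all but finitely many of the gains.*
2. *If $\gamma_s=0$, there is a residual, hence dense, set of $q_d\in\mathcal N^s$ for which each property $\mathrm E(F,\delta)$ and each property $\mathrm U(N)$ holds for infinitely many of the gains.*

*In particular, the sequence eventually stabilizes every $q_d\in\mathcal N$ if and only if $\liminf k_d/k_p^{1/4}>0$.*

**Remark 1.** If $q_d''$ has Lipschitz constant $L_d$, then $\nu\le L_d/\epsilon$. By Theorem 1, any fixed $k_d\ge\max(K,\sqrt{KL_d})$ then works for all large $k_p$. So the trajectories in part 2 are necessarily rough. The case $s=3$ of (6) shows that the order $\sqrt{L_d}$ cannot be reduced.

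## 5 Proofs of Lemmas 1–4 and Theorems 1–3

**Proof of Lemma 1.** Let $\Pi_j$ be the spectral projections of $M$, with eigenvalues $\mu_j$. Put $P=\sum_j\Pi_j^T\Pi_j$. Then $P$ and $PM=\sum_j\mu_j\Pi_j^T\Pi_j$ are symmetric and uniformly positive definite. They depend smoothly on $M$, by Proposition 1(a). Consider

$$V=\xi_1^TPM\xi_1+\xi_2^TP\xi_2+2\gamma\rho\,\xi_1^TP\xi_2 .$$

With $M$ frozen, its derivative along $\mathcal A\xi$ is

$$-2\kappa\,\xi_2^TPM\xi_2+2\gamma\kappa\big(\xi_2^TP\xi_2-\xi_1^TPM\xi_1-\rho\,\xi_1^TPM\xi_2\big).$$

Since $\rho\le k$, a small fixed $\gamma>0$ makes $V$ comparable to $|\xi|^2$ and this derivative at most $-c\kappa|\xi|^2$.

Along a solution in the tube, $|M'|\le C$, because $q_d''$ and $e'=v/\Omega$ are bounded. Also, $\Omega$ lies between positive constants. Hence $V'\le(C-c\kappa)V$, which proves the lemma. ∎

**Proof of Lemma 2.** By Proposition 1(c), $|e^+|\le C|e_0|$ and $|v^+|\le C(|e_0|+|v_0|)$. Taking $K_0\ge k$, so that $\epsilon\ge1$, we get

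$$|w^+|\le C|w_0|,\qquad |\theta^+-\theta_0|\le C|w_0|/\epsilon .$$

The estimates below hold as long as the solution stays in the tube.

*Outputs.* Extend $q_d''$ by constants outside $I$, and let $\langle q_d''\rangle(\theta)$ be its mean over $[\theta,\theta+1/\epsilon]$. This mean differs from $q_d''$ by at most $\nu$, and its derivative is at most $\epsilon\nu$ in norm. Let $\tilde H(\theta)$ be $f-\langle q_d''\rangle\Omega^2$, evaluated at $(\theta,e(\theta),0,z(\theta))$. Since $e'$ and $z'$ are bounded,

$$|\tilde H|\le C,\qquad |\tilde H'|\le C(1+\epsilon\nu),\qquad |H-\tilde H|\le C(\nu+|v|).$$

Put $\xi=w-(M^{-1}\tilde H/\epsilon,\,0)$. By (2),

$$\xi'=\Omega^{-1}\mathcal A\xi+\Big(-(M^{-1}\tilde H)'/\epsilon,\ \Omega^{-1}(H-\tilde H)\Big).$$

The last term has norm at most $C(\nu+1/\epsilon)+C|\xi|$. Apply Lemma 1 and Gronwall's inequality. The term $C|\xi|$ lowers the decay rate only by a constant, so for large $\kappa$,

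$$|\xi(\theta)|\le Ce^{-c\kappa(\theta-\theta^+)}|\xi(\theta^+)|+C(\nu+1/\epsilon)/\kappa .$$

As $|\xi-w|\le C/\epsilon$, the first bound in (3) follows.

*Momentum.* Let $\hat z$ solve the zero dynamics with $\hat z(\theta_0)=z^+(0,0,z_0)$. Then $|z^+-\hat z(\theta^+)|\le C|w_0|$. Since $\Psi$ is Lipschitz in $(e,v,z)$, Gronwall's inequality gives

$$|z(\theta)-\hat z(\theta)|\le C(|w_0|+d).$$

Together with $|\hat z-\bar z|\le C|z_0-z^*|$, this gives the second bound in (3). These constants do not depend on $W\ge1$.

*Return.* For small $r$ and large $K_0$, (3) keeps the solution strictly within the radius of the tube. So it reaches the guard at some $\theta^-$, with $|\theta^--\theta_1|\le C|w(\theta^-)|/\epsilon$. Since $\hat z(\theta_1)=\mathcal P_0(z_0)$,

$$\|\mathcal P(x)\|\le\lambda_0|z_0-z^*|+(C+CWe^{-c\kappa})|w_0|+C(1+W)d .$$

Choose $W$ so that $\lambda_0W\ge2C$ and $\lambda_0W\ge\sup_{\mathcal N}|b|$. Then increase $K_0$. Since $d\le C/\kappa$, we obtain (4). ∎

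**Proof of Lemma 3.** Take a variation $\delta x$ of unit norm. Let $\delta w(\theta),\delta z(\theta)$ be the induced variations at fixed $\theta$. They exist because the right side of (2) and its derivatives in $(w,z)$ are continuous. No third derivative of $q_d$ is involved.

*Initial values.* Proposition 1(c) gives $|\delta\theta^+|\le C/\epsilon$ and $|\delta w^+|\le C$. Since $|w'|\le C(1+\epsilon|w|)$, the value $\delta w(\theta^+)=\delta w^+-w'\delta\theta^+$ is bounded. Similarly,

$$J\,\delta z(\theta^+)=\ell(\delta x)+O(1/\epsilon+\|x\|). \tag{7}$$

*Swing.* Differentiating (2) gives

$$|\delta w'-\Omega^{-1}\mathcal A\,\delta w|\le C(1+\epsilon|w|)(|\delta w|+|\delta z|),\qquad |\delta z'|\le C(|\delta w|+|\delta z|).$$

By (3), $1+\epsilon|w|\le C\kappa\,(Re^{-c\kappa(\theta-\theta^+)}+\beta)$. Let $S(\theta)$ be the maximum of $|\delta w|+|\delta z|$ on $[\theta^+,\theta]$. Lemma 1 yields

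$$|\delta w(\theta)|\le Ce^{-c\kappa(\theta-\theta^+)}+C\kappa\int_{\theta^+}^\theta e^{-c\kappa(\theta-\theta')}\big(Re^{-c\kappa(\theta'-\theta^+)}+\beta\big)S(\theta')\,d\theta' . \tag{8}$$

Consequently,

$$S(\theta)\le C+C\beta S(\theta)+C\int_{\theta^+}^\theta\big(1+R\kappa e^{-c\kappa(\theta'-\theta^+)}\big)S(\theta')\,d\theta' .$$

Choose $\beta_0$ with $C\beta_0\le1/2$. The kernel has integral at most $C(1+R)$, so $S\le C_R$ by Gronwall's inequality. Substituting in (8),

$$|\delta w(\theta)|\le C_R\Big[\big(1+\kappa(\theta-\theta^+)\big)e^{-c\kappa(\theta-\theta^+)}+\beta\Big].$$

As $1/\kappa\le\beta$, we have $\int|\delta w|\,d\theta\le C_R\beta$ over the step, and $|\delta w|\le C_R\beta$ on its second half.

By (3) and Proposition 1(a),

$$\big|\delta z'-\partial_z\Psi(\theta,0,0,\bar z)\,\delta z\big|\le C|\delta w|+C_R(\|x\|+d).$$

Integrating this and using (7), we get

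$$|\delta z(\theta)-\ell(\delta x)|\le C_R(\beta+\|x\|+|\theta-\theta_1|).$$

This proves the claim at a fixed level $\theta_*$.

*Foot-strike.* By Proposition 1(b), $|\delta\theta^-|\le C|\delta w(\theta^-)|/\epsilon$. The corrections $w'\delta\theta^-$ and $z'\delta\theta^-$ are therefore at most $C_R\beta$. Since $|\theta^--\theta_1|\le C/\epsilon$, the claim for $\mathcal P$ follows. ∎

**Proof of Lemma 4.** Constants may now depend on $q_d,a,R$. The hypothesis $\epsilon\ge\kappa^2$ gives $\rho\le1/\kappa$ and $\rho^2\le1/\epsilon$. Differentiating (5) gives

$$|g^{(j)}|\le C_j\kappa^2\epsilon^{j-3}\qquad(j\ge0). \tag{9}$$

The ripple vanishes for $\theta\le\theta_*:=\bar\theta(-L/\kappa)$ and for $\theta\ge\theta_1-c/\kappa$.

*Step 1: before the ripple.* Up to $\theta_*$, the solution is that for $q_d$. It reaches $\theta_*$ before foot-strike, since $|\Theta(e)-\theta_1|\le C\rho/\epsilon$ by (3). As $q_d$ is smooth, its parameters satisfy $d\le C/\epsilon$ and $\beta\le C/\kappa$.

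Consider the map $\hat x\mapsto(w,z-\bar z)/\rho$ at $\theta_*$. By (3), its value at $0$ is $O(1/\kappa)$. By Lemma 3, its derivative is $\mathcal L+O(1/\kappa)$. Hence, in $C^1$,

$$\rho^{-1}(w,z-\bar z)\big|_{\theta_*}=(0,\ell(\hat x))+O(1/\kappa). \tag{10}$$

*Step 2: rescaling.* From here on, $e,v$ are the errors relative to $q_d+g$. Set the clock to $t=-L/\kappa$ at $\theta_*$. Put $T=\kappa t$, and follow the swing equations for $-L\le T\le1$, ignoring the guard for now. With the nominal torque $\bar u=-\bar M^{-1}\bar H$, define $\vartheta,X,Y,\zeta$ by

$$\tau(\theta)=t+\vartheta/\epsilon,\qquad \epsilon e=-\bar u(t)/\epsilon+\rho X,\qquad v=\rho Y,\qquad z=\bar z(t)+\rho\zeta .$$

Then

$$u=\bar u-\kappa X-\kappa\rho Y. \tag{11}$$

In Steps 2 and 3, $O(\cdot)$ bounds a function together with its first derivatives in the rescaled state. The bounds are uniform in $T$ and on bounded sets of that state.

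By (9), the arguments $(\theta,q^a,q_d'+g')$ differ from their nominal values by $O(1/\epsilon)$. This includes their $\vartheta$-derivatives, since each such derivative brings a factor $1/\epsilon$. Hence

$$M=\bar M+O(1/\epsilon),\qquad f-q_d''\Omega^2+M\bar u=O(\rho).$$

The formula for $\Omega$ in (1) gives

$$\tau'(\theta)\,\Omega=1+\rho\,\frac{\zeta-\bar D_{12}(t)Y}{\bar z(t)}+O(1/\epsilon).$$

Put $E_j=e^{i\epsilon\chi_j(t)}$. The leading part of $g''$ comes from differentiating the exponential in (5) twice. Moreover,

$$\kappa\tau=T+\rho\vartheta,\qquad \epsilon\chi_1(\tau)=\epsilon\chi_1(t)+\omega\vartheta+O(1/\kappa).$$

Therefore

$$-\frac{g''\Omega^2}{\kappa\rho}=\operatorname{Re}\big[a(T)e^{i\omega\vartheta}E_1\big]\phi+O(1/\kappa).$$

Substitute these expressions in (1), and use $\epsilon\rho=\kappa$. With the subscript $T$ denoting $d/dT$, we obtain

$$\begin{aligned}
\zeta_T&=O(1/\kappa),\\
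\vartheta_T&=(\zeta-\bar D_{12}(0)Y)/z^*+O(1/\kappa),\\
X_T&=Y/\rho+O(1/\kappa),\\
Y_T&=-\bar M(t)X/\rho-\bar M(t)Y+\operatorname{Re}\big[a(T)e^{i\omega\vartheta}E_1\big]\phi+O(1/\kappa).
\end{aligned}$$

*Step 3: averaging.* Let $l_j(t)$ be the basis dual to $\phi_j(t)$. Define complex amplitudes $\alpha_j$ by

$$\alpha_jE_j=l_j(t)^T\big(Y+i\omega_j(t)X\big),$$

so that

$$Y=\sum_j\operatorname{Re}(\alpha_jE_j)\,\phi_j(t),\qquad X=\sum_j\frac{\operatorname{Im}(\alpha_jE_j)}{\omega_j(t)}\,\phi_j(t). \tag{12}$$

The $T$-derivatives of $l_j$ and $\omega_j$ are $O(1/\kappa)$, and $(E_j)_T=i\omega_j(t)E_j/\rho$. The terms of order $1/\rho$ therefore cancel exactly. With $\delta_{j1}$ the Kronecker symbol, what remains is

$$(\alpha_j)_T=E_j^{-1}\Big(-\omega_j(0)^2\operatorname{Re}(\alpha_jE_j)+\delta_{j1}\operatorname{Re}\big[a(T)e^{i\omega\vartheta}E_1\big]\Big)+O(1/\kappa).$$

Thus $\Xi=(\zeta,\vartheta,\alpha)$ satisfies

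$$\Xi_T=G_0(T,\Xi)+\sum_{j}\ \sum_{p\in\{1,-1,-2\}}G_{jp}(T,\Xi)E_j^p+O(1/\kappa),$$

where $G_0$ and the $G_{jp}$ are smooth and independent of the gains. The averaged system $\Xi_T=G_0$ is

$$\zeta_T=0,\qquad \vartheta_T=\zeta/z^*,\qquad (\alpha_j)_T=-\tfrac12\omega_j(0)^2\alpha_j+\tfrac12\delta_{j1}a(T)e^{i\omega\vartheta}. \tag{13}$$

Its solutions with bounded initial data are bounded on $[-L,1]$.

Now put

$$\tilde\Xi=\Xi-\rho\sum_{j,p}\frac{G_{jp}(T,\Xi)E_j^p}{ip\,\omega_j(t)} .$$

This substitution is $O(\rho)$ from the identity. Differentiating $E_j^p$ cancels the oscillating sum, and every other new term is $O(\rho)$. Hence $\tilde\Xi_T=G_0(T,\tilde\Xi)+O(1/\kappa)$. Apply Gronwall's inequality to this equation and to its variational equation. It follows that $\Xi(T)$ exists on $[-L,1]$, and is within $O(1/\kappa)$ of the solution of (13), in $C^1$ with respect to the initial data.

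By (10), the data at $T=-L$ are $\vartheta=0$, $\alpha=O(1/\kappa)$ and $\zeta=\zeta_0+O(1/\kappa)$, where $\zeta_0=\ell(\hat x)$. We solve (13). Up to errors $O(1/\kappa)$ in $C^1$ with respect to $\hat x$,

$$\zeta(0)=\zeta_0,\qquad \vartheta(0)=\frac{L\zeta_0}{z^*},\qquad \alpha_j(0)=\delta_{j1}\,e^{i\omega L\zeta_0/z^*}A(\zeta_0). \tag{14}$$

*Step 4: foot-strike.* Put $\sigma=\epsilon t$, so that $T=\rho\sigma$. Both $\Xi_T$ and its derivative in $\hat x$ are bounded. For bounded $\sigma$ we therefore have, in $C^1$ with respect to $(\sigma,\hat x)$,

$$\Xi(\rho\sigma)=\Xi(0)+O(1/\kappa),\qquad E_j=e^{i\omega_j(0)\sigma}+O(1/\kappa).$$

The guard equation $\theta=\Theta(e)$ reads $\sigma+\vartheta=\epsilon\,\tau(\Theta(e))$. Its right side is $O(\rho)$ in $C^1$, because $\tau(\Theta(0))=0$ and $\epsilon e=O(\rho)$. By the implicit function theorem, it has the solution

$$\sigma=-L\zeta_0/z^*+O(1/\kappa).$$

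This is the only crossing, by Proposition 1(b). At this time $E_1$ cancels the phase factor in (14), so

$$\alpha_jE_j=\delta_{j1}A(\zeta_0)+O(1/\kappa).$$

Finally, $w/\rho=(X-\bar u/\kappa,\,Y)$ and $(z-z^*)/\rho=\zeta+O(1/\kappa)$. The ripple vanishes near this point, so these are also the guard coordinates of $q_d$. By (12), the rescaled state is $\Gamma(\zeta_0)+O(1/\kappa)$ in $C^1$. ∎

**Proof of Theorem 1.** The hypotheses give $\beta\le2/K$. By (4), the convex ball $\{\|x\|\le2C_0d\}$ is mapped into itself, and every orbit in $\mathcal B$ enters it. Its radius is $2C_0\beta\rho$, which is at most $\rho$ for large $K$.

Lemma 3, with $R=1$, gives $\|D\mathcal P-\mathcal L\|\le C\beta$ on this ball. Since $|\lambda|\le\lambda_0$ and $|b|\le\lambda_0W$, we have $\|\mathcal L\|\le\lambda_0$. For large $K$, the map $\mathcal P$ is thus a contraction of the ball. Its fixed point has the required properties. ∎

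**Proof of Theorem 2.** We use the ripple (5). Once $a$ is fixed, (6) follows from (9) by interpolation. In particular, $\|g\|_{C^2}\le C_1/K_1$. So $q_d+g\in\mathcal N$ for large $K_1$, and Lemma 4 applies.

*Choice of the envelope.* Since $b^T\phi=1$,

$$F_a(\zeta):=\ell(\Gamma(\zeta))=\lambda\zeta+\operatorname{Re}A(\zeta).$$

Let $F\in C^1(\mathbb R)$ equal $\lambda\zeta$ outside a compact set. We claim that $\|F_a-F\|_{C^1(\mathbb R)}$ can be made arbitrarily small.

By mollifying $F(\zeta)-\lambda\zeta$, we may suppose that it is smooth. It is real, so Fourier inversion gives a Schwartz function $\hat F$ with

$$F(\zeta)-\lambda\zeta=\operatorname{Re}\int_{-\infty}^0\hat F(T)e^{i\omega\zeta T/z^*}dT .$$

Take $a=2e^{-\omega^2T/2}\hat F\eta$, where $\eta$ is a smooth cutoff with compact support in $(-\infty,0)$. The error in $C^1(\mathbb R)$ is at most

$$C\int_{-\infty}^0(1+|T|)\,|\hat F|\,|1-\eta|\,dT .$$

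This can be made arbitrarily small, which proves the claim.

*Property $\mathrm E(F,\delta)$.* Extend $F$ to a map of the above form. Choose $a$ so that $F_a$ is within $\delta/3$ of $F$ in $C^1$ and maps $[-1,1]$ into $(-1,1)$.

Complete $\ell\neq0$ to linear coordinates $(\ell,\ell^\perp)$, and use the chart

$$\zeta=\ell(x)/\rho,\qquad y=\ell^\perp(x)/(R_1\rho).$$

In this chart, the limit in Lemma 4 is

$$(\zeta,y)\mapsto\big(F_a(\zeta),\ \ell^\perp(\Gamma(\zeta))/R_1\big).$$

Fix $R_1$ so that the second component has $C^1$ norm below $\min(\delta,1)/3$ on $[-1,1]$. The box $Q$ is now a fixed bounded set in the variable $\hat x$. By Lemma 4, the required estimate and inclusion hold for large $K_1$.

On a set $\|x\|\le C\rho$ we have $|\theta-\theta_1|\le C\rho/\epsilon$, so $g$ vanishes near it. There, the coordinates of $q_d$ and $q_d+g$ differ only by the change in $z^*$. This change is $O(\|g\|_{C^1})=O(\rho^2)$. Hence $Q$ lies in the interior of the set $\mathcal B$ of $q_d+g$.

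*Property $\mathrm U(N)$.* Put $F(\zeta)=4\zeta(1-|\zeta|)$ on $[-1,1]$. Extend it to a $C^1$ map with $|F(\zeta)|<|\zeta|$ for $|\zeta|>1$, and $F(\zeta)=\lambda\zeta$ for large $|\zeta|$. All its periodic points lie in $[-1,1]$.

On each half of that interval, $F$ is the full logistic map, up to sign. Its conjugacy to the tent map shows that every fixed point of $F^p$ has a multiplier of modulus $2^p$ or $4^p$.

Take $F_a$ close to $F$ in $C^1(\mathbb R)$. Its periodic points lie in a fixed compact set, since $|F_a(\zeta)|\le|\lambda||\zeta|+C$. By compactness, if $F_a$ is close enough, then

$$|(F_a^p)'(\zeta)|>1\quad\text{whenever } F_a^p(\zeta)=\zeta,\ 1\le p\le N. \tag{15}$$

Fix such an $a$. For $q_d+g$ we have $\nu\le C\kappa^2/\epsilon$, and thus $d\le C\rho$. By (4), all periodic points in $\mathcal B$ satisfy $\|x\|\le C_0d$. By the comparison of coordinates above, they lie in a fixed ball $\|\hat x\|\le R$.

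Suppose that $\mathrm U(N)$ fails for arbitrarily large $K_1$. Lemma 4 and compactness then give $p\le N$ and a fixed point $\hat x$ of $(\Gamma\circ\ell)^p$ with no multiplier outside the closed unit disc. Now

$$(\Gamma\circ\ell)^p=\Gamma\circ F_a^{p-1}\circ\ell .$$

So $\ell(\hat x)$ is fixed by $F_a^p$. The derivative of $(\Gamma\circ\ell)^p$ at $\hat x$ has rank at most one, and its trace is $(F_a^p)'(\ell(\hat x))$. This trace is therefore a multiplier, which contradicts (15). ∎

**Proof of Theorem 3.** Boundedness is Lemma 2.

*Part 1.* A $C^s$ limit of smooth functions satisfies $\nu=o(\epsilon^{2-s})$. If $\gamma_s>0$, then

$$\epsilon\nu/\kappa^2=o(\epsilon^{3-s}/\kappa^2)\to0 .$$

Hence Theorem 1 applies to all but finitely many gains.

*Part 2.* Pass to a subsequence, indexed by $j$, on which $\kappa\ge K_0$ and $\kappa^2\epsilon^{s-3}\to0$. Then also $\kappa^2/\epsilon\to0$.

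The set $\mathcal N^s$ is an open subset of a closed affine subspace of a Banach space, so it is a Baire space. It is nonempty, and its smooth members are dense. To see this, approximate by a smooth function and restore the four end conditions with a small cubic polynomial.

Fix one property from Definition 2. Let $\mathcal U_j\subset\mathcal N^s$ be the set where it holds for the $j$th gains. We show that $\mathcal U_j$ is open.

In the variables $(q,\dot q)$, the closed loop vector field involves only $q_d$ and $q_d'$. So it depends continuously, in $C^1$, on $q_d\in C^2$. The guard is crossed transversally, so $\mathcal P$ and $D\mathcal P$ are jointly continuous in the state and in $q_d$. The compact set $\mathcal B$ also varies continuously. It follows that $\mathrm E(F,\delta)$ persists, with the same chart. The failure of $\mathrm U(N)$ passes to limits, by compactness of $\mathcal B$. In both cases $\mathcal U_j$ is open.

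By Theorem 2 and (6), each smooth $q_d\in\mathcal N$ is the $C^s$ limit of trajectories $q_d+g_j\in\mathcal U_j$. Hence $\bigcup_{j\ge j_0}\mathcal U_j$ is open and dense for every $j_0$.

Intersect these sets over all $j_0$, all $N$, all rational $\delta>0$, and a countable $C^1$ dense set of maps $F$. The intersection is residual. Each property $\mathrm E(F,\delta)$ is implied by one from this countable list, so part 2 follows.

The last assertion is the case $s=2$, since $\mathrm U(1)$ excludes stabilization. ∎

## 6 Results for two walkers

**The 2-link walker.** Consider a compass walker with a hip actuator on level ground, as in [8]. Here $m=1$, and

$$M=\frac{D_{11}+D_{12}q_d'}{\det D}.$$

The quantity $B_e$ of [8] equals $(D_{11}+D_{12}q_d')/(D_{11}+2D_{12}q_d'+D_{22}q_d'^2)$. Assumption 3 of [8] makes it positive. That assumption therefore implies our Assumption 2.

We now check our Assumption 3. Let the hip have mass $m_h$. Let each leg have mass $m_l$, length $l$, and central moment of inertia $I_c$. Its center of mass is at distance $l_c\in(0,l)$ from the hip. If the mass of the leg lies on the segment from hip to foot, then $I_c\le m_ll_c(l-l_c)$.

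Let the absolute leg angles at foot-strike be $\varphi_1=\varphi$ and $\varphi_2=-\varphi$, with $0<2\varphi<\pi/2$. Put

$$S_1=m_l(l-l_c)+(m_h+m_l)l,\qquad S_2=m_ll_c,$$

$$Z=m_ll_c(l-l_c)-I_c+m_lll_c\cos2\varphi>0 .$$

The angular momentum about the stance foot and the vertical linear momentum are

$$z=(S_1l-Z)\dot\varphi_1+(S_2l-Z)\dot\varphi_2,\qquad p_y=-\sin\varphi\,(S_1\dot\varphi_1+S_2\dot\varphi_2).$$

These two linear forms are independent, because

$$(S_1l-Z)S_2-(S_2l-Z)S_1=Z\big(2m_l(l-l_c)+m_hl\big)>0 .$$

A rigid impact conserves angular momentum about the new stance foot. So $z^+-z$ equals $p_y$ times the step length, up to sign. Changing $v$ at fixed $z$ changes $p_y$, and hence $b\neq0$.

Theorems 1–3 thus apply to every gait of this walker that satisfies Assumption 1, has $B_e>0$, and lands with an acute angle between the legs.

**A walker with an explicit orbit.** All three assumptions can be checked by hand for a rimless wheel [11] with a balanced, actuated flywheel at its hub. Its kinetic and potential energies are

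$$\tfrac12I_w\dot\theta^2+\tfrac12I_f(\dot\theta+\dot q^a)^2\qquad\text{and}\qquad V_0\cos\theta .$$

Choose the slope and the spoke spacing so that $0<\theta_0<\theta_1<\pi/2$. The impact resets $\theta$ from $\theta_1$ to $\theta_0$, and multiplies $\dot\theta$ by some $r_w\in(0,1)$. It preserves the absolute angle and rate of the flywheel.

Take $q_d^0(\theta)=-\theta$. Then

$$M=1/I_f,\qquad z^+=r_wz+(1-r_w)I_fv,\qquad \mathcal P_0(z)^2=r_w^2z^2+2I_wV_0(\cos\theta_0-\cos\theta_1).$$

The map $\mathcal P_0$ has a positive fixed point with $\lambda=r_w^2$, and $b\ne0$. So Assumptions 1–3 hold.

## 7 Conclusions

Under Assumptions 1–3, the square-root damping rule of [8] can be lowered to a fourth-root rule, which also gives an exponentially stable gait. Over $C^2$ desired trajectories, the exponent cannot be lowered further. With less damping, as long as $k_d\to\infty$, the ultimate bound still tends to zero. That bound does not exclude horseshoes, many competing gaits, or the instability of all nearby gaits up to a prescribed period.

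The lower bound has three limitations. For a fixed trajectory, it gives chaos along a subsequence of the gains. It does not exclude stable gaits of very long period. And by (11), the ripple causes a brief torque oscillation of order $k_d$, so saturation and contact limits may change the picture. Robots with several unactuated coordinates, or without Assumption 2, are not covered.

## Appendix A. Proof of Proposition 1

Near the orbit, $\mathcal S\cap\mathcal Z$ consists of the configuration $(\theta_1,q_d(\theta_1))$ with velocities parallel to $(1,q_d'(\theta_1))$. Hybrid invariance therefore involves only $q_d$ and $q_d'$ at $\theta_0,\theta_1$. These data are fixed in $\mathcal N$.

The zero dynamics involve only $q_d$ and $q_d'$. By Gronwall's inequality, $\mathcal P_0$ and $\mathcal P_0'$ are Lipschitz functions of $q_d\in C^1$. So the attracting fixed point persists, with Lipschitz dependence. The other conditions in Assumptions 1–3 are open.

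Part (a) follows from (1), compactness, and the uniform bound on $q_d''$. Part (b) follows from the implicit function theorem applied to $h(\theta,q_d(\theta)+e)=0$, together with $|e'|\le Cr_0$.

For (c), the post-impact configuration depends only on $(\Theta(e),q_d(\Theta(e))+e)$. The post-impact state $(q^+,\dot q^+)$, and hence $z^+$, is a smooth function of $(\theta,q^a,q_d'(\theta),v,z)$ at $\theta=\Theta(e)$. The bounds follow because $q_d''$ is uniformly bounded. The last claim is hybrid invariance. ∎

## Appendix B. Proof of Proposition 2

Take disjoint closed intervals $I_1,\dots,I_N\subset(-\frac12,\frac12)$ of positive length. Choose $F$ equal to $-\frac34$ at the left end of each, and to $\frac34$ at the right end. Let $\delta<\frac14$.

Call a curve in $Q$ *crossing* if it joins $\{\zeta\le-\frac12\}$ to $\{\zeta\ge\frac12\}$. A crossing curve contains, in each box $I_i\times[-1,1]^{2m}$, a subcurve whose image under $\mathcal P$ is crossing. By induction and compactness, every sequence of these boxes is the itinerary of some orbit.

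The points whose forward orbits stay in the boxes thus form a compact forward invariant set that factors onto the full shift on $N$ symbols. This is the horseshoe, and it gives entropy at least $\log N$.

For the second claim, choose $F$ equal on each $I_i$ to the midpoint of $I_i$. For small $\delta$, the map $\mathcal P$ is a contraction of each box into itself. ∎
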